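\documentclass[12pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\D}{{\mathcal D}}
\newcommand{\e}{\epsilon}
\newcommand{\ff}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\mspan}{\operatorname{span}}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{A short proof of the rate of greedy approximation in convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Temlyakov's theorem on the rate of convergence of weak greedy algorithms for convex minimization in a Banach space. The usual proofs derive a nonlinear recurrence for the error and then solve it. We add two linear inequalities, with weights that make the gradient cancel, and obtain a telescoping sum. The argument has no auxiliary lemmas and no cases. It covers every weakness sequence and every order of smoothness $1<q\le2$, treats free relaxation and the Chebyshev algorithm together, and gives explicit constants.
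\end{abstract}

\section{Introduction}

This paper concerns greedy methods for the problem
$$
b:=\inf_{x\in X}E(x),
$$
where $E$ is a convex, Fr\'echet differentiable function on a real Banach space $X$. After $m$ steps such a method returns a linear combination $G_m$ of $m$ elements of a prescribed system. The basic estimate for $E(G_m)-b$ is due to Temlyakov \cite{T1}, and our aim is to simplify its proof.

We first recall the setting. A symmetric dictionary is a subset $\D=-\D$ of the closed unit ball of $X$ with dense linear span. Its closed convex hull is written $A_1(\D)$. Smoothness of $E$ is measured on the level set $D:=\{x:E(x)\le E(0)\}$ by
$$
\rho(E,u):=\frac12\sup_{x\in D,\ \|y\|=1}|E(x+uy)+E(x-uy)-2E(x)|.
$$
Note that $b=\inf_DE$. Throughout, $\rho(E,u)\le\gamma u^q$ with $\gamma>0$ and $1<q\le2$, and $p:=q/(q-1)$. We use convexity and smoothness in the forms
\begin{align}
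E(x)-E(y)&\le\langle-E'(x),y-x\rangle, && x,y\in X,\label{conv}\\
E(x+h)+E(x-h)&\le2E(x)+2\gamma\|h\|^q, && x\in D,\ h\in X.\label{smooth}
\end{align}

Fix a weakness sequence $t_k\in[0,1]$, $k\ge1$. The following two algorithms from \cite{T1} differ only in the subspace over which they minimize.

\medskip
{\bf Weak Greedy Algorithm with Free Relaxation (WGAFR(co)) and Weak Chebyshev Greedy Algorithm (WCGA(co)).} Start from $G_0:=0$ and repeat for $k=1,2,\dots$:

(1) Pick $\ff_k\in\D$ with
$$
\langle-E'(G_{k-1}),\ff_k\rangle\ge t_k\sup_{g\in\D}\langle-E'(G_{k-1}),g\rangle.
$$

(2) Let $G_k$ minimize $E$ over $\mspan\{G_{k-1},\ff_k\}$ for the WGAFR(co), and over $\mspan\{\ff_1,\dots,\ff_k\}$ for the WCGA(co).

\medskip
All statements below apply to every sequence produced by these rules. Here is the main theorem of \cite{T1}, which is Theorem 4.2 there for the WGAFR(co) and Theorem 2.2 for the WCGA(co).

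\begin{Theorem}[Temlyakov]\label{TT}
Suppose that $D$ is bounded. Let $\e\ge0$, $A\ge1$ and $f\in D$ satisfy
\begin{equation}\label{hyp}
E(f)\le b+\e,\qquad f/A\in A_1(\D).
\end{equation}
Then for both algorithms
\begin{equation}\label{old}
E(G_m)-b\le\max\biggl(2\e,\ C(q,\gamma)A^q\Bigl(C(E,q,\gamma)+\sum_{k=1}^mt_k^p\Bigr)^{1-q}\biggr).
\end{equation}
\end{Theorem}

The announcement of this result in \cite[Theorem 1.2]{T1} has $A$ in place of $A^q$. That is a misprint: Proposition \ref{P} below shows that the estimate is false with any exponent smaller than $q$.

In Section 2 we prove the following explicit version, in which $D$ need not be bounded.

\begin{Theorem}\label{TM}
Fix $c=c(E,q,\gamma)>0$ with $c^{q-1}(E(0)-b)\le2\gamma$. Let $\e\ge0$, $A\ge1$ and $f\in X$ satisfy \eqref{hyp}. Then for both algorithms and all $m\ge0$
\begin{equation}\label{new}
E(G_m)-b\le\e+2\gamma(qA)^q\Bigl(c+\sum_{k=1}^mt_k^p\Bigr)^{1-q}.
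\end{equation}
\end{Theorem}

Such a $c$ exists because \eqref{hyp} makes $b$ finite. Since $u+v\le\max(2u,2v)$, Theorem \ref{TT} follows with $C(q,\gamma)=4\gamma q^q$ and $C(E,q,\gamma)=c$.

Let us describe the earlier work and what we take from it. The one-step estimates \eqref{gap} and \eqref{step} below go back to the analysis of the WCGA(co) in \cite{T1}. Free relaxation is treated there by a separate argument, which uses a bound on $\|G_k\|$. Gao and Petrova \cite{GP} used the single relation $\langle E'(G_k),G_k\rangle=0$ to analyze a rescaled greedy algorithm. Dereventsov and Temlyakov \cite{DT} made that relation the basis of a common proof of \eqref{old} for both algorithms above, and we use their observation. For $q=2$ and the WCGA(co), a short recent proof is given by Li and Zhang \cite[Lemma 3.5]{LZ}. The arguments in \cite{T1,T2,GP,LZ} all pass through a nonlinear recurrence for the error. This is the stage that we remove.

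Our tools for doing so come from the study of the Frank--Wolfe method. Steps prescribed in advance go back to Dunn and Harshbarger \cite{DH}. They are used with a constant weakness parameter in \cite{LJSP}, and the step $q/(k+q)$ for smoothness of order $q$ appears in \cite{GuP,P}. Telescoping a weighted error is also a standard device; see \cite{N,BG}. Our contribution is a matched choice of weight and trial step that works for an arbitrary weakness sequence and reduces the rest of the proof to the single computation \eqref{tel}.

Section 2 contains the whole proof. Sections 3 and 4 are supplements.

\section{Free relaxation and the Chebyshev algorithm}

\begin{proof}[Proof of Theorem \ref{TM}]
Put
$$
a_k:=E(G_k)-E(f),\qquad S_k:=c+\sum_{j=1}^kt_j^p,\qquad K:=2\gamma(qA)^q.
$$
Fix $k\ge1$ and write $x:=G_{k-1}$, $F:=-E'(x)$ and $s:=\sup_{g\in\D}F(g)\ge0$.

The point $x$ minimizes $E$ over a linear subspace (over $\{0\}$ if $k=1$). Hence $x\in D$, and differentiating $E(ux)$ at $u=1$ gives $F(x)=0$. The closed convex set $\{F\le s\}$ contains $\D$, so it contains $f/A$. Thus \eqref{conv} gives
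\begin{equation}\label{gap}
a_{k-1}\le F(f-x)=F(f)\le As.
\end{equation}
For $\la\ge0$ the point $x+\la\ff_k$ competes in step (2). Using this, then \eqref{smooth}, and then \eqref{conv} with step (1), we get
\begin{equation}\label{step}
\begin{aligned}
a_k-a_{k-1}&\le E(x+\la\ff_k)-E(x)\\
&\le E(x)-E(x-\la\ff_k)+2\gamma\la^q\le-\la t_ks+2\gamma\la^q.
\end{aligned}
\end{equation}

Take $\la:=qAt_k^{p-1}/S_k$. Then $2\gamma\la^qS_k^q=Kt_k^p$, because $(p-1)q=p$. Also $0\le S_k^q-S_{k-1}^q\le qS_k^{q-1}t_k^p$ by the mean value theorem. Therefore
\begin{equation}\label{tel}
\begin{aligned}
S_k^qa_k-S_{k-1}^qa_{k-1}&=S_k^q(a_k-a_{k-1})+(S_k^q-S_{k-1}^q)a_{k-1}\\
&\le\bigl(-qS_k^{q-1}t_k^pAs+Kt_k^p\bigr)+qS_k^{q-1}t_k^pAs=Kt_k^p.
\end{aligned}
\end{equation}
Sum over $k=1,\dots,m$. Since $c^{q-1}a_0\le2\gamma\le K$, we obtain
$$
S_m^qa_m\le c^qa_0+K(S_m-c)\le KS_m.
$$
Hence $E(G_m)-b\le\e+a_m\le\e+KS_m^{1-q}$.
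\end{proof}

\section{Relaxation inside the convex hull}

The same computation gives the rate for the remaining algorithm of \cite{T1}, which minimizes $E$ over $A_1(\D)$.

\medskip
{\bf Weak Relaxed Greedy Algorithm (WRGA(co)).} Start from $G_0:=0$ and repeat for $k=1,2,\dots$:

(1) Pick $\ff_k\in\D$ with
$$
\langle-E'(G_{k-1}),\ff_k-G_{k-1}\rangle\ge t_k\sup_{g\in\D}\langle-E'(G_{k-1}),g-G_{k-1}\rangle.
$$

(2) Let $G_k$ minimize $E$ on the segment joining $G_{k-1}$ to $\ff_k$.

\begin{Theorem}\label{TR}
Let $K:=2\gamma(2q)^q$ and $c:=\max(q,K^{p-1})$. For every $f\in A_1(\D)$ and $m\ge0$ the WRGA(co) satisfies
$$
E(G_m)-E(f)\le\max\bigl(1,E(0)-E(f)\bigr)\Bigl(1+\frac1c\sum_{k=1}^mt_k^p\Bigr)^{1-q}.
$$
\end{Theorem}

This is \cite[Theorem 3.2]{T1} with the dependence on the initial error included; the case $m=0$ shows that it is needed. In \cite{T1} the constraint $\la\le1$ splits the iterations into two phases. Here it holds automatically.

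\begin{proof}
Define $a_k$, $S_k$, $x$ and $F$ as in Section 2, and let $s:=\sup_{g\in\D}F(g-x)$. By construction $x\in D\cap A_1(\D)$. We have $F(y-x)\le s$ for all $y\in A_1(\D)$. Taking $y=x$ gives $s\ge0$, and taking $y=f$ gives $a_{k-1}\le s$ by \eqref{conv}. The chain \eqref{step} in the direction $\ff_k-x$, whose norm is at most $2$, gives
$$
a_k-a_{k-1}\le-\la t_ks+2\gamma(2\la)^q,\qquad0\le\la\le1.
$$
These are \eqref{gap} and \eqref{step} with $A=1$ and with $2^q\gamma$ for $\gamma$. The step $\la=qt_k^{p-1}/S_k$ is admissible since $S_k\ge q$, so \eqref{tel} holds. Summing and using $K\le c^{q-1}$, we find
$$
S_m^qa_m\le c^qa_0+K(S_m-c)\le\max(1,a_0)\,c^{q-1}S_m.
$$
Division by $S_m^q$ finishes the proof.
\end{proof}

\section{Comments}

We first compare Section 2 with the usual argument. There the trial step depends on the current error or gradient, and one arrives at
$$
a_k\le a_{k-1}-Ct_k^pA^{-p}a_{k-1}^p.
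$$
To use this recurrence, one sets aside the case where some $a_k\le0$, passes to the sequence $a_k^{1/(q-1)}$, and estimates the increments of its reciprocal. In Section 2 the trial step does not depend on the iterates, and every inequality is linear in $a_k$ and $s$. We never divide by $a_k$, $s$ or $t_k$, and never raise $a_k$ to a power. Thus negative errors, vanishing gradients and zero weakness parameters need no separate treatment.

Linearity also makes perturbations easy to follow. If \eqref{gap} and \eqref{step} hold only up to additive errors $\eta_k\ge0$ and $\delta_k\ge0$, respectively, then the same summation adds
$$
S_m^{-q}\sum_{k=1}^m\bigl(qS_k^{q-1}t_k^p\eta_k+S_k^q\delta_k\bigr)
$$
to the right side of \eqref{new}. For $t_k=t>0$, $\eta_k=O(k^{1-q})$ and $\delta_k=O(k^{-q})$, this is $O(m^{1-q})$. Stability results of this kind are known \cite{T2,DT}. In \cite{T2} the perturbed recurrence is solved by a chain of three lemmas on sequences.

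We close with two observations on the form of \eqref{old}.

\begin{Remark}
Theorem \ref{TT} also holds with $C(E,q,\gamma)=1$ and $C(q,\gamma)=8\gamma q^q$.
\end{Remark}

\begin{proof}
Apply \eqref{smooth} at $f\in D$ with $h=2f$. Since $\|f\|\le A$ and $E(3f)\ge b\ge E(f)-\e$, we get $E(-f)\le E(f)+\e+2\gamma(2A)^q$. Convexity and $2^{q-1}\le q\le q^q$ then give
$$
E(0)\le\tfrac12\bigl(E(f)+E(-f)\bigr)\le E(f)+\e/2+K,\qquad K=2\gamma(qA)^q.
$$
Now run Section 2 with $c=1$ and $a_k:=E(G_k)-E(f)-\e/2$. Inequalities \eqref{gap} and \eqref{step} remain true, and $a_0\le K$. Hence
$$
E(G_m)-b\le\tfrac32\e+KS_m^{1-q}\le\max\bigl(2\e,4KS_m^{1-q}\bigr),
$$
as claimed.
\end{proof}

\begin{Proposition}\label{P}
For each $1<q\le2$, the factor $A^q$ in \eqref{old} cannot be replaced by $A^r$ with $r<q$, even if both constants may depend on $E$ and $\D$.
\end{Proposition}

\begin{proof}
Take $X=\ell_q$, $\D=\{\pm e_j\}_{j\ge1}$ and $t_k=1$. Fix $1/q<\beta<1$, and let $z:=(j^{-\beta})_{j\ge1}$ and $E(x):=\|x-z\|^q$. Then $b=0$ and $D$ is bounded. Moreover $\rho(E,u)\le u^q$, by the scalar inequality
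$$
|v+h|^q+|v-h|^q\le2(v^2+h^2)^{q/2}\le2|v|^q+2|h|^q.
$$
Write $z^{(n)}:=\sum_{j\le n}j^{-\beta}e_j$. The $j$th coordinate of $-E'(z^{(m-1)})$ is $0$ for $j<m$ and $qj^{-\beta(q-1)}$ for $j\ge m$. By induction, both algorithms select $\ff_m=e_m$ and return $G_m=z^{(m)}$. Therefore
$$
E(G_m)=\sum_{j>m}j^{-\beta q}\sim\frac{m^{1-\beta q}}{\beta q-1}.
$$
Fix a positive integer $N$ with $2N^{1-\beta q}<1$. Condition \eqref{hyp} holds for
$$
f:=z^{(Nm)}\in D,\qquad\e:=E(f),\qquad A:=\sum_{j\le Nm}j^{-\beta}\asymp m^{1-\beta},
$$
and $2\e<E(G_m)$ for large $m$. So \eqref{old} with $A^r$ would give $m^{1-\beta q}=O(m^{r(1-\beta)+1-q})$, which forces $r\ge q$.
\end{proof}

\end{document}
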